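# The Price of a Leaked Bit in Smooth Handovers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalntis et al. treat handover (HO) control as smoothed online learning. Their regret bound for $I$ users and $J$ base stations contains a discretization term that grows linearly with time. We determine how small this term can be when the channels are chosen by an attacker that learns only $b$ bits per slot about past associations, where $1\le b\le I$. Log-rates are bounded, and $k$ simultaneous HOs cost $\gamma\sqrt k$. We prove that, over long horizons, every algorithm has per-slot regret $\Omega(\Psi)$, where
$$\Psi=\min\Big\{\gamma\sqrt I,\ I,\ \sqrt{bI}+\min\big\{\gamma b^{2/5}I^{1/10},(\gamma bI)^{2/5}\big\}\Big\}.$$
In particular, one leaked bit per slot forces regret $\Omega(T\sqrt I)$ over $T$ slots when $\gamma\ge1$. Our algorithms attain $\Psi$ within a factor $O(J^2\log 2I)$ for all parameters. The factor is a universal constant when $J\le\sqrt{bI}$ and either $\gamma\le(bI)^{1/4}$ or $\gamma\ge\sqrt I$. An example with $J=I$ shows that some dependence on $J$ is necessary.

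## I. Introduction

**Motivation.** A network controller must assign each user equipment (UE) to one base station (BS) before it knows the channels, and it pays for changing the assignment. The algorithm LDA of Kalntis et al. [1] learns a fractional association and rounds it in every slot. The guarantee stated in [1, Theorem 1] is
$$\mathbb E[\mathcal R_T]\le O\big(\sqrt{T(1+P_T)}\big)+G_fT\sqrt{I-I/J}, \tag{1}$$
where $P_T$ is the path length of the benchmark and $G_f$ serves as a Lipschitz constant of the objective. In the worst case $G_f=\Omega(\sqrt I)$, so the last term is at least of order $I$ per slot. The authors suggest that step normalization removes it. They also allow the channels to be selected by an attacker, without specifying what that attacker observes.

Whether the term can be removed depends on these observations. An algorithm saves HOs by keeping a random association for many slots, and this is safe while the association stays secret. It is known that an attacker who sees every action can force linear regret [2]. However, an association is a vector with $I$ entries, and an attacker may obtain only a coarse summary of it. We ask how much harm such a summary can do.

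**Methods & Contributions.** We let $b$ bits reach the attacker after each slot and study the best coefficient $\rho^\star$ of $T$ in a bound of the form (1). The answer has five regimes.

*Table I. The order of $\Psi$ for $1\le b\le I$.*

| HO weight | Order of $\Psi$ |
|---|---|
| $\gamma\le\sqrt b$ | $\gamma\sqrt I$ |
| $\sqrt b\le\gamma\le b^{1/10}I^{2/5}$ | $\sqrt{bI}$ |
| $b^{1/10}I^{2/5}\le\gamma\le\sqrt I$ | $\gamma b^{2/5}I^{1/10}$ |
| $\sqrt I\le\gamma\le I^{3/2}/b$ | $(\gamma bI)^{2/5}$ |
| $\gamma\ge I^{3/2}/b$ | $I$ |

For bounded log-rates and uniform HO delays, we prove the following.

- We construct attacks that give $\rho^\star=\Omega(\Psi)$ for every $J\ge2$, even against a static benchmark. For constant $\gamma$, one bit per slot is therefore as harmful as full observation, up to a constant factor.
- We give a lightweight rounding rule that attains $O(\Psi)$ when $J\le\sqrt{bI}$ and $\gamma$ lies outside the interval $\big((bI)^{1/4},\sqrt I\big)$.
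- We give a second rule that covers this interval. Together the rules determine $\rho^\star$ within a factor $O(\log 2I)$ for every fixed $J$.
- We show that load balancing can raise the one-bit rate from order $\sqrt I$ to $\Omega(I^{2/3})$ when $J=I$.

## II. Background & Related Work

**Smoothed Online Learning.** Fractional decisions admit dynamic regret $O(\sqrt{T(1+P_T)})$, without or with switching costs [3], [4]. When losses are fixed in advance, coupling successive random decisions keeps switches rare. This has been done for experts [5], for caching [6], and recently for dynamic regret with indicator switching costs [7]. These analyses do not cover losses that react to the realized decisions. The normalization invoked in [1] is [8, Lemma 3]. It assumes a horizon bounded in terms of the step-size constant, so it does not conflict with our lower bound.

**Adaptive Attackers.** The closest results are the linear lower bound of Altschuler and Talwar for experts [2], and that of Shen et al. for one UE whose serving cell can be switched off [9]. Both let the attacker see the whole action. Sadigurschi et al. [10] interpolate between oblivious and adaptive adversaries in streaming by limiting how often the adversary reacts. Our attacker reacts in every slot but receives few bits, as in the continual-leakage model of cryptography [11]. We are not aware of earlier bounds on switching-cost regret in terms of both the leakage rate and the dimension.

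**Tools.** The majority sketch in Lemma 1 is a classical random access code [12]. Our move rule is a relative of the Shrinking Dartboard [5], and restarting with fresh randomness is used in [2]. Inequality (4) is the counting form of the selection-bias bound of [13].

## III. System Model & Problem Statement

There are $I$ UEs and $J\ge2$ BSs. The set $\mathcal X$ consists of the matrices in $\{0,1\}^{I\times J}$ with unit row sums, and $\mathcal X^c$ is its convex hull. The load of BS $j$ is $y_j(x)=\sum_ix_{ij}$. Following [1], the utility in slot $t$ is
$$g_t(x)=\langle r_t,x\rangle-\Phi(x),\qquad \Phi(x)=\sum_jy_j(x)\ln y_j(x).$$
Here $r_t$ holds the logarithms of the peak rates, and we assume $r_t\in[-1,1]^{I\times J}$. The controller chooses $x_t\in\mathcal X$ and then observes $r_t$.

Let $d(x,x')$ count the UEs whose BSs differ in $x$ and $x'$. The HO cost is $\gamma\sqrt{d(x_t,x_{t-1})}$ with $\gamma>0$. This is the $A$-norm cost of [1] with $A=\frac12\mathrm{Id}$; Section VI treats other $A$. For a benchmark $u_1,\dots,u_T\in\mathcal X$, put $P_T=\sum_{t\ge2}\sqrt{d(u_t,u_{t-1})}$ and
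$$\mathcal R_T=\sum_t\big[g_t(u_t)-g_t(x_t)\big]+\gamma\sum_{t\ge2}\sqrt{d(x_t,x_{t-1})}-\gamma P_T .$$
Both sequences are evaluated on the realized rewards.

A **$b$-bit attacker** shares a secret random seed with a sensor. After slot $t$, the sensor sends it $b$ bits computed from the seed and $x_1,\dots,x_t$. The attacker chooses $r_{t+1}$ from the seed and the messages received so far. Unless stated otherwise, $b$ is an integer with $1\le b\le I$, known to the controller.

Call $\rho$ *achievable* if there is $C=C(I,J,b,\gamma)$ such that, for each $T$, some algorithm ensures
$$\mathbb E[\mathcal R_T]\le C\sqrt{T(1+\mathbb E P_T)}+\rho T$$
against every $b$-bit attacker and every benchmark, which may be chosen in hindsight. Let $\rho^\star$ be the infimum of the achievable values. From here on, $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants.

## IV. Attack Design and Analysis

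**Sketching an Association.** Let $\bar x$ have all entries equal to $1/J$. With $m$ bits, the attacker can find a reward pattern whose correlation with the association has order $\sqrt{mI}$. All proofs are in the appendix.

*Lemma 1.* Let $1\le m\le I$. There are a set $\mathcal S$ of $N\ge I/3$ UEs, a number $\kappa\ge\sqrt{mI}/(3N)$, and an $m$-bit encoding with shared randomness with the following property. For every $x\in\mathcal X$, the decoder obtains $z\in[-1,1]^{I\times J}$ such that
$$\mathbb E z_{ij}=\kappa x_{ij}\mathbf 1\{i\in\mathcal S\},\qquad \Pr\Big[\langle z,x-\bar x\rangle\ge\tfrac1{12}\sqrt{mI}\Big]\ge\tfrac1{148}.$$

**Two Attacks.** The first attack uses a fresh sketch in every slot. The second collects $bw$ bits over $w$ slots and then repeats one pattern until the controller moves away. The controller must either lose about $\sqrt{bwI}$ in each of $w$ slots or pay about $\gamma(bwI)^{1/4}$ to escape. Equating these quantities gives the exponent $2/5$.

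When $\gamma<\sqrt I$, the controller could profit from a repeated pattern by moving all UEs at once. The attacker then has to scale the pattern down, which produces the middle row of Table I.

*Theorem 1.* For every $J\ge2$ and $T\ge3I$, there is a $b$-bit attacker against which every algorithm has $\mathbb E[\mathcal R_T]=\Omega(\Psi T)$ for some static benchmark. Hence $\rho^\star=\Omega(\Psi)$.

## V. Algorithm Design and Analysis

**Reformulation.** We divide time into blocks of $L$ slots. A fractional learner supplies one target $p\in\mathcal X^c$ per block. Write $\bar y=y(p)$, and call $p$ *balanced* if $\max_j\bar y_j\le e^2\min_j\bar y_j$. The *block loss* is $\sum_t[g_t(p)-g_t(x_t)]$ over the block, plus the HO cost inside it.

*Lemma 2.* (i) For every $b$, including $b>I$, we have $\rho^\star\le\min\{\gamma\sqrt I,2I\}$. For $b=0$, we have $\rho^\star=0$.

(ii) Suppose a rule has expected block loss at most $\rho_0L$ for every balanced target, attacker and preceding history. Then $\rho^\star\le\rho_0+\gamma\sqrt I/L$.

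The *range* of a matrix is the largest difference between two entries in the same row. For balanced $p$, the priced rewards $\tilde r_{t,ij}=r_{t,ij}-\ln\bar y_j$ have range at most 4. Since $\ln s\le s-1$ and all load vectors sum to $I$,
$$g_t(p)-g_t(x)=\langle\tilde r_t,p-x\rangle+\sum_jy_j(x)\ln\frac{y_j(x)}{\bar y_j}\le\langle\tilde r_t,p-x\rangle+\chi(x), \tag{2}$$
where $\chi(x)=\sum_j(y_j(x)-\bar y_j)^2/\bar y_j$.

**Online Algorithms.** Let $h(s)=\max\{0,1-e^{-s}\}$. Given a score matrix $v$, the operation $\mathrm{Move}(v)$ treats the UEs independently. UE $i$, currently at BS $j$, draws a candidate $k\sim p_i$ and a uniform $U\in[0,1]$. It moves to $k$ if $U<h(v_{ik}-v_{ij})$. Its probability of moving is thus at most the range of $v$.

*Lemma 3.* Fix $v_1,\dots,v_M$, each of range at most 1. Draw the rows of $a_1\in\mathcal X$ independently from $p$, and obtain $a_{n+1}$ from $a_n$ by $\mathrm{Move}(v_n)$. Then
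$$\mathbb E\exp\Big(\sum_n\langle v_n,p-a_n\rangle\Big)\le e^V,\qquad V=\sum_{n,i}\operatorname{Var}_{k\sim p_i}(v_{n,ik}).$$

This is the moment bound that independent resampling would give, although only a small fraction of the UEs move when the scores are small.

> **Algorithm 1** (one block; parameters $\lambda,w$).
> 1. Draw each UE's BS independently from $p$.
> 2. Keep the association for a window of $w$ slots, or until the block ends.
> 3. If slots remain, apply $\mathrm{Move}(\lambda\sum_{t\in\text{window}}\tilde r_t)$ and return to step 2.

To reach the middle row of Table I, the controller must also profit from persistent patterns. It does so with random one-slot *probes* around a base association $a$, using BS prices to keep the loads stable.

Let $a(i)$ be the BS of UE $i$, and let $H(s)=\int_0^sh$. Define
$$F_a(v)=\sum_{i,k}p_{ik}H(v_{ik}-v_{i,a(i)}),\qquad Q_a(\theta)=\min_{\phi\in\mathbb R^J}F_a(\theta-\phi),$$
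where $\phi$ is subtracted from every row. Fix $K=25$.

*Lemma 4.* Suppose $\theta$ has range at most $\eta\le1/(2KJ)$. The minimum is attained at some $\phi\in[0,(J-1)\eta]^J$, and $\nabla F_a(\theta-\phi)$ has zero column sums. Moreover, there is a random $x\in\mathcal X$, called a probe, with
$$\mathbb Ex=a+K\nabla F_a(\theta-\phi),\qquad \mathbb E\|y(x)-y(a)\|_2^2\le I,$$
$$\mathbb E\sqrt{d(x,a)}\le1+2K\sqrt{J\lceil\log_2I\rceil Q_a(\theta)}.$$

> **Algorithm 2** (one block; parameters $\lambda,Q_0$).
> Draw the rows of $a$ independently from $p$, and set $\theta=0$. In each slot:
> 1. Play a fresh probe for $(a,\theta)$.
> 2. Observe the rewards and add $\lambda\tilde r_t$ to $\theta$.
> 3. If $Q_a(\theta)\ge Q_0$, round the minimizing prices down to multiples of $1/(IL)$, obtaining $\hat\phi$. Apply $\mathrm{Move}(\theta-\hat\phi)$ to $a$, reset $\theta=0$, and start a new window.

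**Performance Analysis.** Combining these rules with Lemma 2 gives two upper bounds. The parameter choices appear in the proofs.

*Theorem 2.* For all $J\ge2$,
$$\rho^\star=O\Big(\min\big\{\gamma\sqrt I,\ I,\ \sqrt{bI}+(\gamma bI)^{2/5}+J\big\}\Big).$$
Consequently, $\rho^\star=\Theta(\Psi)$ if $J\le\sqrt{bI}$ and either $\gamma\le(bI)^{1/4}$ or $\gamma\ge\sqrt I$.

*Theorem 3.* For all $J\ge2$ and $\gamma>0$, we have $\rho^\star=O\big(J^2\ln(2I)\,\Psi\big)$.

**Discussion.** The linear term in (1) can be reduced by a polynomial factor in $I$, but no algorithm removes it once a bit leaks in each slot. For example, take $b=1$, $\gamma=\sqrt I$ and $J\le\sqrt I$. Redrawing all UEs from a uniform target in every slot costs order $I$, whereas the optimal rate is $\Theta(I^{3/5})$. The condition $J\le\sqrt I$ holds for both network sizes evaluated in [1]. We do not optimize the constant $C$ of the sublinear term, and we assume that the convex subproblems are solved exactly.

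## VI. Extensions

**Heterogeneous HO Delays.** Suppose the diagonal entries of $A$ lie in $[A_{\min},A_{\max}]$ with $A_{\min}>0$. They may vary over time. The cost of $d$ HOs then lies between $\gamma\sqrt{2A_{\min}d}$ and $\gamma\sqrt{2A_{\max}d}$.

Our lower bound uses static benchmarks, and our upper bounds discard the benchmark's HO cost. They therefore hold with $\gamma$ replaced by $\gamma\sqrt{2A_{\min}}$ and $\gamma\sqrt{2A_{\max}}$, respectively. Since $\Psi/\gamma$ is nonincreasing in $\gamma$, the two values of $\Psi$ differ by a factor of at most $\sqrt{A_{\max}/A_{\min}}$.

**Dense Deployments.** With one UE per BS, balanced loads can force neighboring UEs to act together. One bit then reveals more about the association.

*Proposition 1.* Let $I=J=n^3$ for an odd $n\ge3$, and let $b=1$ and $\gamma=I^{1/6}$. Then $\Psi\le2\sqrt I$, but $\rho^\star\ge I^{2/3}/4$.

## VII. Conclusions

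The linear discretization error in smoothed HO control depends on the rate at which associations leak. For bounded log-rates and a fixed number of BSs, we determined its optimal coefficient within a logarithmic factor, and within a constant factor for small and large HO weights. The exact dependence on $J$, and whether Theorem 3 needs its logarithm, remain open.

## Appendix

**Proof of Lemma 1.** Let $n$ be the largest odd integer not exceeding $I/m$, so $n\ge I/(3m)$. Let $\mathcal S$ consist of $m$ disjoint groups of $n$ UEs, so $N=mn$. The seed contains independent uniform signs $\sigma_{ij}$. For each group $G$, send
$$s_G=\operatorname{sign}\sum_{i\in G}\langle\sigma_i,x_i\rangle .$$
Decode $z_{ij}=s_G\sigma_{ij}$ for $i\in G$, and set the other rows to zero.

Let $Z_n$ be a sum of $n$ independent uniform signs. By symmetry, the mean of $z$ is as claimed, with $\kappa=\mathbb E|Z_n|/n$. Hölder's inequality and $\mathbb EZ_n^4\le3n^2$ give
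$$\sqrt{n/3}\le\mathbb E|Z_n|\le\sqrt n. \tag{3}$$
Hence $\kappa N\ge\sqrt{mI}/3$.

The variable $Y=\langle z,x-\bar x\rangle$ has mean $\kappa N(1-1/J)\ge\sqrt{mI}/6$. The groups contribute independently, each with second moment at most $n$. So $\operatorname{Var}Y\le I\le36(\mathbb EY)^2$. By Cauchy–Schwarz,
$$\Pr[Y\ge\mathbb EY/2]\ge\frac{(\mathbb EY)^2}{4\,\mathbb EY^2}\ge\frac1{148}.\qquad∎$$

**Proof of Theorem 1.** Draw a static benchmark uniformly from the minimizers of $\Phi$ on $\mathcal X$, independently of everything else. Its mean is $\bar x$. Averaging over this benchmark, it suffices to bound from below the expectation of the *loss*
$$\sum_t\langle r_t,\bar x-x_t\rangle+\gamma\sum_{t\ge2}\sqrt{d(x_t,x_{t-1})}.$$

*First attack.* Set $r_1=0$. For $t\ge2$, let $z$ be a fresh $b$-bit sketch of $x_{t-1}$, and set $r_t=-\alpha z$ with $\alpha=\min\{1,\gamma/(\kappa\sqrt I)\}$.

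The signs of this sketch are independent of $(x_{t-1},x_t)$. Given that pair, with $d=d(x_t,x_{t-1})$, the expected loss in slot $t$ is at least
$$\alpha\kappa(N/2-d)+\gamma\sqrt d\ \ge\ \alpha\kappa N/2\ \ge\ \tfrac16\min\{\sqrt{bI},\gamma\sqrt I\}.$$
The first inequality uses $\alpha\kappa d\le\gamma d/\sqrt I\le\gamma\sqrt d$.

*Second attack.* Put
$$\varepsilon=\min\Big\{1,\frac{\gamma}{4\sqrt I}\Big\},\quad w_0=\frac{(\gamma/\varepsilon)^{4/5}}{(bI)^{1/5}},\quad w=\big\lfloor\min\{w_0,I/b\}\big\rfloor,\quad \tau=\frac{\sqrt{bwI}}{12}.$$
Since $\gamma/\varepsilon\ge\sqrt I$ and $b\le I$, we have $w\ge1$.

Use epochs of $2w+1$ slots, and let $x^\circ$ be the first association of an epoch. The first $w$ messages carry a fresh $bw$-bit sketch $z$ of $x^\circ$. Each of the next $w$ messages is a flag, raised exactly when both conditions below hold:

- the sketch is *good*, meaning $\langle z,x^\circ-\bar x\rangle\ge\tau$;
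- every association $x_s$ of the epoch so far has $d(x_s,x^\circ)<\tau/4$.

The reward is $-\varepsilon z$ in a slot that follows a raised flag, and zero otherwise. An attacked slot contributes at least $\varepsilon(\tau-2d(x_t,x^\circ))$ to the loss, apart from HO costs.

If the sketch is not good, the epoch's loss is nonnegative. If it is good, there are two cases.

- The distance from $x^\circ$ stays below $\tau/4$. Then $w$ slots are attacked, and the loss is at least $\varepsilon w\tau/2$.
- Some slot is the first with distance $d\ge\tau/4$. The HO cost up to this slot is at least $\gamma\sqrt d$, because $\sqrt{d(\cdot,\cdot)}$ is a metric. Its reward term is at least $-2\varepsilon d\ge-\gamma\sqrt d/2$. Earlier reward terms are nonnegative, and later ones vanish. The loss is at least $\gamma\sqrt\tau/4$.

The inequality $w\le w_0$ says that $\varepsilon w(bwI)^{1/4}\le\gamma$. Both cases therefore give loss at least $\varepsilon w\sqrt{bwI}/24$, and the sketch is good with probability at least $1/148$.

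Complete epochs cover at least half the horizon, since $T\ge3I\ge2w+1$. Use zero rewards in the remaining slots. The expected loss per slot is
$$\Omega\big(\varepsilon\sqrt{bwI}\big)=\Omega\big(\min\{\varepsilon^{3/5}(\gamma bI)^{2/5},\varepsilon I\}\big).$$
Substituting $\varepsilon$, this is $\Omega(\min\{\gamma b^{2/5}I^{1/10},(\gamma bI)^{2/5},\gamma\sqrt I,I\})$. The better of the two attacks gives $\Omega(\Psi)$. ∎

**Proof of Lemma 2.** Define $\hat g_t$ by replacing $y\ln y$ with its linear interpolation between consecutive integers. Then $\hat g_t$ is concave and Lipschitz, $\hat g_t\le g_t$, and the two agree on $\mathcal X$.

We use the following result of [3], applied to linearized losses. For $M$ rounds of convex Lipschitz losses on a compact convex set, a deterministic algorithm has regret at most $C'\sqrt{M(1+P)}$ against every comparator sequence of Euclidean path length $P$. Here $C'$ depends only on the diameter and the Lipschitz constant.

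Run this algorithm on the block sums of $-\hat g_t$, and compare it with the benchmark sampled at the starts of blocks. Sampling changes the benchmark's utility by at most a $T$-independent multiple of $P_T$, and $P_T\le I^{1/4}\sqrt{TP_T}$. The resulting targets $p_t$ thus satisfy, on every sample path,
$$\sum_t[g_t(u_t)-\hat g_t(p_t)]\le C\sqrt{T(1+P_T)}.$$
Jensen's inequality handles the expectation. Each block boundary costs at most $\gamma\sqrt I$, and an incomplete last block is absorbed in $C$.

(i) Dependent rounding [14] turns $p\in\mathcal X^c$ into a random $x\in\mathcal X$ with $\mathbb Ex=p$ and $y_j(x)\in\{\lfloor\bar y_j\rfloor,\lceil\bar y_j\rceil\}$ for all $j$. Hence $\mathbb Eg_t(x)=\hat g_t(p)$ for rewards chosen independently of the rounding coins. This independence holds for $L=1$ and any $b$, which gives $\rho^\star\le\gamma\sqrt I$. It holds for every $L$ when $b=0$, which gives $\rho^\star=0$. Finally, keeping a minimizer of $\Phi$ on $\mathcal X$ loses at most $2I$ per slot.

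(ii) Replace $p$ by a minimizer $p'\in\mathcal X^c$ of $\Phi(p')+\|p'-p\|_1$. Then $g_t(p')\ge g_t(p)\ge\hat g_t(p)$ for all admissible rewards. If $y_j(p')>e^2y_k(p')$, moving a small mass $\delta$ of one UE from $j$ to $k$ lowers $\Phi$ by more than $2\delta$ and raises the norm by at most $2\delta$. So $p'$ is balanced, and we apply the rule to it. ∎

**Proof of Lemma 3.** By independence, it suffices to consider one UE, whose index we drop. For scores $v$, put $\omega_j=e^{\langle p,v\rangle-v_j}$ and $Z=\sum_jp_j\omega_j$. Since $\omega_jh(v_k-v_j)=(\omega_j-\omega_k)_+$, the transition probabilities $P_{jk}$ satisfy
$$\sum_jp_j\omega_jP_{jk}=p_k\Big[\omega_k-\sum_jp_j(\omega_k-\omega_j)_++\sum_jp_j(\omega_j-\omega_k)_+\Big]=Zp_k .$$
So weighting $p$ by $\omega$ and then moving returns $Zp$. By induction, the expectation for this UE equals the product of the factors $Z$. Each is at most $1+\operatorname{Var}_{k\sim p}(v_k)$, because $e^s\le1+s+s^2$ for $|s|\le1$. ∎

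**Proof of Theorem 2.** We use the following selection bound. Suppose $\mathbb Ee^{W_\sigma}\le1$ for each $\sigma$ in a finite set $\Sigma$. Then every random index $\hat\sigma$, however it depends on these variables, satisfies
$$\mathbb EW_{\hat\sigma}\le\ln\mathbb E\sum_\sigma e^{W_\sigma}\le\ln|\Sigma|. \tag{4}$$

Let $\rho=\sqrt{bI}+(\gamma bI)^{2/5}$. By Lemma 2(i), we may assume $\rho\le\min\{\gamma\sqrt I,I/4\}$. Run Algorithm 1 with
$$\lambda=b/\rho,\qquad w=\lfloor\rho^2/(bI)\rfloor,\qquad L=\lceil\gamma\sqrt I/\rho\rceil .$$
Its scores have range at most $4\lambda w\le4\rho/I\le1$. Condition on the attacker's seed and on the history before the block.

*Rewards.* The messages select one of at most $2^{bL}$ reward sequences. Run the algorithm on each of these fixed sequences with the same coins. The actual run is one of these runs.

Lemma 3 applies to each run, with one score matrix for every window, including the last. A window of length $\ell\le w$ contributes variance at most $4\lambda^2\ell^2$ per UE, so $V\le4\lambda^2wLI$. By (4),
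$$\mathbb E\sum_t\langle\tilde r_t,p-x_t\rangle\le bL/\lambda+4\lambda wIL\le5\rho L .$$

*Handovers.* There are at most $L/w$ calls to Move, and each moves at most $4\lambda wI$ UEs in expectation. By Jensen's inequality and $w\ge\rho^2/(2bI)$, their expected cost is at most
$$L\gamma\sqrt{4\lambda I/w}\le\sqrt8\,L\gamma bI/\rho^{3/2}\le3\rho L.$$

*Loads.* Call a draw in Move *active* if $U<4\lambda w$. Only active draws can move a UE. Let $N_j^+$ count the active draws with candidate $j$. Let $N_j^-$ count the UEs that start at $j$ and have an active draw. At all times, the load of $j$ differs from its initial value by at most $N_j^++N_j^-$.

Each count is a sum of independent indicators that do not depend on the attacker. Its mean is at most $q\bar y_j$, where $q=4\lambda L$. The initial load has mean $\bar y_j$ and variance at most $\bar y_j$. Therefore
$$\mathbb E\chi(x_t)\le3J+6qJ+6q^2I .$$
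Since $L\le2\gamma\sqrt I/\rho$, we have $q^2I\le64(\gamma bI)^2/\rho^4\le64\rho$, and hence $q\le4$.

By (2), the expected block loss is $O((\rho+J)L)$. Lemma 2(ii) gives the bound. The final claim follows from Theorem 1, because $(\gamma bI)^{2/5}\le\sqrt{bI}$ when $\gamma\le(bI)^{1/4}$, and $(\gamma bI)^{2/5}\le\gamma b^{2/5}I^{1/10}$ when $\gamma\ge\sqrt I$. ∎

**Proof of Lemma 4.** Suppose the sorted prices have a gap larger than $\eta$. Lower all prices above the gap by the same amount until the gap equals $\eta$. Terms of $F_a$ directed from below the gap to above it remain zero, and no other term increases. A common shift of the prices has no effect. So the infimum over $\mathbb R^J$ is attained in the stated box.

Put $v=\theta-\phi$, which has range at most $J\eta$, and let
$$c_{ik}=Kh(v_{ik}-v_{i,a(i)})\le\tfrac12 .$$
View $f_{ik}=p_{ik}c_{ik}$ as flow on an arc from BS $a(i)$ to BS $k$. Row $i$ of $K\nabla F_a(v)$ is $\sum_kf_{ik}(e_k-e_{a(i)})$. Optimality of $\phi$ makes the column sums vanish, so $f$ is a circulation.

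Give an arc class $l\ge1$ if $2^{-l-1}<c_{ik}\le2^{-l}$. Let $E_l$ be the sum of $p_{ik}c_{ik}^2$ over that class. Since $h^2\le2H$, we have $\sum_lE_l\le2K^2Q_a(\theta)$.

Decompose $f$ into flows on simple cycles. Let $f^l$ collect the cycles whose smallest class is $l$. Each such cycle has at most $J$ arcs and contains one of class $l$. Hence
$$f^l_{ik}\le2^{-l}p_{ik},\qquad \|f^l\|_1\le2^{l+1}JE_l .$$

To form the probe, draw $l$ with probability $2^{-l}$. Then, independently for each UE $i$, send it to $k$ with probability $2^lf^l_{ik}$, and otherwise leave it at $a(i)$. The mean is as claimed. Given $l$, the load change has mean zero because $f^l$ is a circulation, and each UE contributes total variance at most 1. Finally,
$$\mathbb E\sqrt{d(x,a)}\le\sum_l\min\big\{\sqrt{2JE_l},\,2^{-l}\sqrt I\big\}.$$
Apply Cauchy–Schwarz to the terms with $l\le\lceil\log_2I\rceil$. The remaining terms sum to at most 1. ∎

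**Proof of Theorem 3.** Let $\rho=\sqrt{bI}+\gamma b^{2/5}I^{1/10}$. Theorem 2 covers the cases $\gamma\ge\sqrt I$ and $\rho\ge\gamma\sqrt I$. We may thus assume $\rho<\gamma\sqrt I<I$, so $\Psi=\rho$ and $I\ge2$. Run Algorithm 2 with
$$\lambda=\frac{b}{16KJ\rho},\qquad Q_0=b^{4/5}I^{1/5},\qquad L=\lceil\gamma\sqrt I/\rho\rceil\le2\sqrt I .$$

Let window $n$ have length $\ell_n$, base $a_n$ and final score $\theta_n$. Take its prices from Lemma 4 with $\eta=4\lambda\ell_n$, and let $\hat\phi_n$ be their rounding. Write $v_n=\theta_n-\hat\phi_n$ and $Q_n=Q_{a_n}(\theta_n)$ for $n\ge1$. We define these also for a last window cut short by the end of the block. The range of $v_n$ is at most $\eta_n=4\lambda J\ell_n$, and
$$\sum_n\eta_n=4\lambda JL\le\frac{b\gamma\sqrt I}{2K\rho^2}\le\frac1{2K}. \tag{5}$$
In particular, Lemma 4 applies in every slot.

Let $a^t$ be the base in slot $t$. Then
$$\lambda\sum_t\langle\tilde r_t,p-x_t\rangle=\underbrace{\sum_n\langle v_n,p-a_n\rangle}_{T_1}-\underbrace{\lambda\sum_t\langle\tilde r_t,x_t-a^t\rangle}_{T_2}+\underbrace{\sum_n\langle\hat\phi_n,\bar y-y(a_n)\rangle}_{T_3}.$$

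*Step 1: the base.* Condition on the seed and the preceding history. A *transcript* lists the messages, window ends and rounded prices of the block, and so determines all the $v_n$. Each price takes at most $IL$ values. The logarithm of the number of transcripts is therefore at most
$$B=L\big(b+1+J\ln(IL)\big)=O(bJL\ln 2I).$$

For each fixed transcript obeying the price bounds, run the base process with the same initial draw and Move coins. The actual base process is the run indexed by the actual transcript. In a fixed run the UEs are independent. Define
$$S_i=\sum_{n,k}p_{ik}\big(v_{n,ik}-v_{n,i,a_n(i)}\big)_+^2,\qquad S=\sum_iS_i .$$
By (5), $0\le S_i\le1$ and $\Pr[a_n(i)=j]\ge p_{ij}/2$. Also, $\sum_{j,k}p_{ij}p_{ik}(v_{n,ik}-v_{n,ij})_+^2$ equals the variance of row $i$ of $v_n$. Hence $\mathbb ES\ge V/2$, with $V$ as in Lemma 3.

Since $e^{-s}\le1-s/2$ on $[0,1]$, independence gives $\mathbb Ee^{V/4-S}\le1$. Lemma 3 gives $\mathbb Ee^{T_1-V}\le1$. Applying (4) to both families, the actual run satisfies
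$$\mathbb ET_1\le B+\mathbb EV\le5B+4\,\mathbb ES .$$
Rounding changes a price difference by at most $1/(IL)$, and $H(s)\ge s^2/3$ on $[0,1]$. So $S\le6\sum_nQ_n+2$, and
$$\mathbb ET_1\le5B+8+24\,\mathbb E\sum_nQ_n. \tag{6}$$

*Step 2: the probes.* The function $h$ is 1-Lipschitz, and $\tilde r_t$ has range at most 4. With $\phi$ optimal for $\theta$,
$$Q_a(\theta+\lambda\tilde r_t)\le F_a(\theta-\phi+\lambda\tilde r_t)\le Q_a(\theta)+\lambda\langle\tilde r_t,\nabla F_a(\theta-\phi)\rangle+8\lambda^2I .$$
The attacker chooses $r_t$ without seeing the coins of the current probe. Using the probe's mean and telescoping from $Q_a(0)=0$ in each window, we get
$$\mathbb ET_2\ge25\,\mathbb E\sum_nQ_n-200\lambda^2IL. \tag{7}$$

*Step 3: the loads.* With unrounded prices, the conditional mean change of $y(a)$ in a call to Move is zero by Lemma 4. With rounded prices, its $\ell_1$ norm is at most $2/L$. The total conditional variance of this change is at most $2I\eta_n$, and the initial draw has total variance at most $I$. Orthogonality of martingale increments and (5) give
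$$\big(\mathbb E\|y(a^t)-\bar y\|_2^2\big)^{1/2}\le\sqrt{2I}+2\le3\sqrt I .$$
Since $\|\hat\phi_n\|_\infty\le4\lambda J\ell_n$,
$$\mathbb ET_3\le4\lambda J\sum_t\mathbb E\|y(a^t)-\bar y\|_1\le12\lambda J^{3/2}\sqrt I\,L. \tag{8}$$
Balance gives $\bar y_j\ge I/(e^2J)$. Together with Lemma 4, this yields $\mathbb E\chi(x_t)\le16e^2J$.

*Step 4: the handovers.* By the triangle inequality, the HO cost is at most $2\gamma\sum_t\sqrt{d(x_t,a^t)}$ plus the cost of moving the base. Every slot starts with $Q_a(\theta)<Q_0$. Since $Q_0\ge1$ and $\gamma\sqrt{Q_0}\le\rho$, Lemma 4 bounds the expectation of the first part by $O(\rho L\sqrt{J\ln2I})$.

A call to Move has $Q_n\ge Q_0$. By Cauchy–Schwarz and $h^2\le2H$, it moves at most $\sqrt{2IQ_n}+1\le4\sqrt{IQ_n}$ UEs in conditional expectation. Moreover,
$$2\lambda\gamma I^{1/4}\le b^{3/5}I^{3/20}=Q_0^{3/4}.$$
Its conditional expected cost is therefore at most $2\gamma(IQ_n)^{1/4}\le Q_n/\lambda$.

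*Conclusion.* Combine (2), (6)–(8) and Step 4. The coefficient of $\mathbb E\sum_nQ_n$ is $(24-25+1)/\lambda=0$. The expected block loss is thus
$$O\Big(B/\lambda+\lambda IL+J^{3/2}\sqrt I\,L+\rho L\sqrt{J\ln2I}\Big)=O\big(J^2\ln(2I)\,\rho L\big).$$
Lemma 2(ii) completes the proof. ∎

**Proof of Proposition 1.** The bound on $\Psi$ is immediate. Arrange the UEs and BSs on a ring. Call UE $i$ *left* if it uses BS $i$, *right* if it uses BS $i+1$, and *stray* otherwise. Divide the UEs into $n^2$ arcs of $n$ consecutive UEs. For an arc $G$, let $\xi_G(x)$ be its number of right UEs minus its number of left UEs.

After slot $t-1$, let $s_G=\operatorname{sign}\xi_G(x_{t-1})$, with $\operatorname{sign}0=1$. The sensor uses fresh shared signs $\sigma_G$ to send $s=\operatorname{sign}\sum_G\sigma_Gs_G$. The attacker sets $z_G=s\sigma_G$. By (3), $\mathbb Ez_G=\kappa s_G$ with $1/\sqrt3\le\kappa n\le1$.

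In slot $t$, a UE in $G$ receives reward $z_G/2$ if left, $-z_G/2$ if right, and $-1$ if stray. In slot 1 we use $z=0$. The all-left and all-right benchmarks have average utility zero.

Let $D(x)$ be $\Phi(x)$ plus the number of stray UEs. An arc that is neither all-left nor all-right contains a stray UE or two neighbors with opposite directions. The BS between such neighbors has load at least 2, is empty, or serves a stray UE. The number of BSs with load at least 2 and the number of empty BSs are each at most $\sum_j(y_j-1)_+\le\Phi(x)$. So there are at most $2D(x)$ such arcs, and
$$\sum_G|\xi_G(x)|\ge n\big(n^2-2D(x)\big).$$

Condition on $x_{t-1}$ and $x_t$, and let $d=d(x_t,x_{t-1})$. Averaged over the two benchmarks, the expected regret in slot $t\ge2$ is at least
$$D(x_t)+\frac{\kappa n}2\big(n^2-2D(x_{t-1})\big)-\kappa d+\gamma\sqrt d\ \ge\ \frac{n^2}4+D(x_t)-D(x_{t-1}).$$
Here we used $\kappa d\le\sqrt{Id}/n=\gamma\sqrt d$. Slot 1 contributes $D(x_1)$, so the total is at least $(T-1)I^{2/3}/4$. ∎
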